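# Federated Learning Beyond the Breakdown Point of Adversarial Client Unavailability: Minimax Convergence Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning when an adversary silences an $\epsilon$ fraction of the clients in every round. Existing guarantees for non-convex objectives require $\epsilon B^2\lesssim1$, where $B$ measures gradient dissimilarity. Beyond this threshold, permanently silent clients can hide the objective altogether. We ask what happens when they cannot, because every large group of clients satisfies the dissimilarity condition.

We show that the minimax convergence rate after $T$ rounds is then $T^{-\Theta(1/(\epsilon B^2))}$, whereas any fixed set of silent clients permits the rate $1/T$. The upper bound comes from a new algorithm that reaches error $O(\epsilon G^2)$ for every $B$, where $G$ is the additive dissimilarity. The lower bound holds for $G=0$, for randomized algorithms with any number of local steps, and for a dropout schedule announced in advance.

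For strongly convex clients and $m$ dropouts per round, we also consider minimizing *any* reweighted objective that represents a third of the clients. For deterministic algorithms, the worst-case overhead in rounds is $2^{\Theta(m)}$, up to polynomial factors.

## 1 Introduction

A federated learning server cannot count on hearing from every client. Su, Xiang, Xu and Yang [1] modeled this by an adversary that silences an $\epsilon$ fraction of the clients in each round, with no other restriction on the pattern. Under $(B,G)$-bounded dissimilarity and $\sqrt\epsilon B\le0.1$, they proved that the minimax squared gradient norm is of order $\epsilon(G^2+\sigma^2)$, where $\sigma^2$ is the gradient noise. In that regime, with exact gradients, a time-varying adversary does essentially no more harm than one that always silences the same clients.

The restriction on $B$ is severe, because $B$ often behaves like a condition number. Some restriction is necessary. If $\epsilon B^2\ge1$, the entire objective may be held by clients that never respond. But this example shows only that the server cannot learn from data it never sees. It leaves a basic question open:

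> If the data are redundant enough that losing any fixed set of clients is harmless, is adversarial unavailability harmless too?

We show that it is not, and we determine the cost. Let $F$ be the average of $M$ local objectives, each $L$-smooth. We express redundancy by requiring every large group of clients to satisfy the dissimilarity condition and to have initial optimality gap at most $\Delta$ (Assumption 3.2). Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1.1 (Informal).**

- *For non-convex objectives with $G=0$ and $\epsilon B^2\ge C$, when the dimension and the number of clients are large enough,*
$$
\frac{cL\Delta}{B^4}\,T^{-C/(\epsilon B^2)}\ \le\ \inf_{\hat\theta}\sup_{\mathcal A}\sup_{F_1,\dots,F_M}\mathbb E\|\nabla F(\hat\theta)\|^2\ \le\ C(\epsilon B^2)^2L\Delta\,T^{-c/(\epsilon B^2)} .
$$
*Here $\hat\theta$ ranges over $T$-round algorithms and $\mathcal A$ over adversaries. For $G>0$, the upper bound increases by $24\epsilon G^2$.*

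- *For strongly convex clients with condition number $\kappa$, suppose we accept the minimizer of any weighted objective that gives weight at least $1/(2M)$ to a third of the clients. With $m=\epsilon M$, relative accuracy $\delta$ is reached in $4^m\kappa\log(1/\delta)$ rounds. Every deterministic algorithm needs $2^{\Omega(m)}$ rounds, even when $\kappa$ and $1/\delta$ are polynomial in $M$.*

Three points deserve emphasis.

- **Learning remains possible for every $B$.** The quantity $\epsilon B^2$, previously a threshold for feasibility, governs the exponent of the convergence rate.
- **Time-varying absences can be exponentially more costly than permanent ones.** For $G=0$, reaching error $cL\Delta/B^4$ takes $O(B^6)$ rounds when the silent set is fixed. It can take $e^{\Omega(\epsilon B^2)}$ rounds when that set varies.
- **The lower bounds use a weak adversary.** All clients are honest, gradients are exact, and the schedule is public.

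## 2 Related work

### 2.1 Partial client participation

Analyses of arbitrary participation usually bound the inactive periods or require participation to balance over time [2, 3, 4]. Non-stationary random availability is treated in [5]. Under independent but unequal participation, FedAvg optimizes a reweighted objective [6]. Our second result shows that even this weaker outcome can be exponentially expensive under arbitrary participation.

The closest work is [1], whose dropout budget we adopt and whose Cauchy–Schwarz bound on selection bias we reuse.

### 2.2 Fault-tolerant distributed optimization

For Byzantine clients under $(B,G)$-dissimilarity, the breakdown point is at most $1/(2+B^2)$ [7]. Recent sharper analyses also work below a threshold of this order [8, 9].

Redundancy assumptions were developed by Gupta and Vaidya [10] and applied to stragglers with convex costs by Liu, Gupta and Vaidya [11]. Su and Vaidya [12] proposed the goal of minimizing some well-spread combination of the local objectives, and gave algorithms for scalar parameters. To our knowledge, neither that goal in high dimension nor the regime $\epsilon B^2\gg1$ had a known round complexity under adversarial unavailability.

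Our lower bounds use the zero-chains, rotations and soft projection of Carmon, Duchi, Hinder and Sidford [13]. Splitting a chain among clients comes from [14, 15]. Nested learners with a horizon of the form $n^k$ also appear in swap-regret minimization [16, 17]. The difficulty of telling a slow client from a lost one is classical [18], but it cannot explain our lower bounds, since the schedule is known.

## 3 System model

A server and $M$ clients minimize $F=\frac1M\sum_{i=1}^MF_i$ over $\mathbb R^d$, starting at $0$. Each $F_i$ has an $L$-Lipschitz gradient. For $S\subseteq[M]$, write $F_S=|S|^{-1}\sum_{i\in S}F_i$.

In round $t$, the server sends arbitrary messages, and the adversary chooses the set $\mathcal S_t$ of available clients. Each $i\in\mathcal S_t$ makes at most $N$ adaptive queries for values and exact gradients of $F_i$, then sends an arbitrary reply.

Our lower bounds hold for every finite $N$. They therefore cover FedAvg, FedProx with an iterative local solver, and clients that catch up on missed work when they return.

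**Assumption 3.1 (Dropout fraction).** In every round, at most $m=\epsilon M$ clients are absent, where $m$ is a positive integer and $\epsilon\le1/4$.

**Assumption 3.2 (Redundant dissimilarity).** For every $S$ with $|S|\ge(1-2\epsilon)M$, we have $F_S(0)-\inf F_S\le\Delta$ and
$$
\frac1M\sum_{i=1}^M\|\nabla F_i(\theta)\|^2\le B^2\|\nabla F_S(\theta)\|^2+G^2\qquad\text{for all }\theta. \tag{1}
$$

The standard dissimilarity condition is (1) for $S=[M]$ alone. In the regime of [1], it already implies (1) for all the required sets, with parameters $(2B,2G)$. To see this, let $V^2$ be the left side of (1). Cauchy–Schwarz gives
$$
\|\nabla F\|\le\|\nabla F_S\|+\sqrt{2\epsilon}\,V. \tag{2}
$$
When $\sqrt\epsilon B\le0.1$, it follows that $V\le B\|\nabla F_S\|+0.15V+G$.

For an example with large $B$, suppose that all clients share a minimizer $\theta^*$ and that every large group satisfies $\|\nabla F_S(\theta)\|\ge\mu\|\theta-\theta^*\|$. Then (1) holds with $B=L/\mu$ and $G=0$.

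Under Assumption 3.2, inequalities (1) and (2) give
$$
\|\nabla F\|^2\le(2+4\epsilon B^2)\|\nabla F_S\|^2+4\epsilon G^2. \tag{3}
$$
Thus permanent absences are harmless. Gradient descent on the remaining clients has error $O\big((1+\epsilon B^2)L\Delta/T+\epsilon G^2\big)$.

## 4 Algorithms and convergence guarantees

### 4.1 Non-convex functions

The server runs gradient descent on a committee of clients. If too many members fail to answer a query, it leaves that query open and starts a backup run without them. Backups may have their own backups.

Set
$$
w=\frac1{8B^2},\qquad k=\lceil16\epsilon B^2\rceil,\qquad n=\lfloor T^{1/k}/k\rfloor .
$$

**Algorithm 1 (Nested backups).** If $n=0$, output $0$. Otherwise maintain a stack of levels $j=0,1,\dots$. Level $j$ has a committee $\mathcal C_j$, a model $\theta^{(j)}$ and a waiting set $\mathcal W_j$. A new level starts with $\theta^{(j)}=0$ and $\mathcal W_j=\mathcal C_j$. Initially only level $0$ exists, with $\mathcal C_0=[M]$. In each round:

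1. For every level $j$, request $\nabla F_i(\theta^{(j)})$ from each $i\in\mathcal W_j$. Store the replies and remove $\mathcal S_t$ from $\mathcal W_j$.
2. *Select* the lowest level $j$ that is the top level or satisfies $|\mathcal W_j|\le\frac12|\mathcal C_j\setminus\mathcal C_{j+1}|$. Delete all levels above it.
3. If $|\mathcal W_j|>wM$, create level $j+1$ with $\mathcal C_{j+1}=\mathcal C_j\setminus\mathcal W_j$. Otherwise take the step
$$
\theta^{(j)}\leftarrow\theta^{(j)}-\frac1{L|\mathcal C_j|}\sum_{i\in\mathcal C_j\setminus\mathcal W_j}\nabla F_i(\theta^{(j)})
$$
and reset $\mathcal W_j=\mathcal C_j$.

Stop when some level has taken $n$ steps since its creation. Output a uniformly random one of the $n$ points from which those steps were taken.

Each round creates one new query point, so a client computes at most one gradient per round on average.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, against every adaptive adversary, Algorithm 1 stops within $T$ rounds and*
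$$
\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{18k^2L\Delta}{T^{1/k}}+24\epsilon G^2 .
$$

When $16\epsilon B^2\le1$, no backup is created and the rate is $1/T$.

### 4.2 Strongly convex functions

Suppose now that each $F_i$ is $\mu$-strongly convex, and let $\kappa=L/\mu$. Reaching the error floor of [1] is then easy for every $B$. The update $\theta\leftarrow\theta-\nabla F_{\mathcal S_t}(\theta)/L$ is a $(1-1/\kappa)$-contraction, and under (1) it moves the minimizer of $F$ by at most $2\sqrt\epsilon G/L$. Hence the limiting squared distance to that minimizer is at most $4\epsilon G^2/\mu^2$.

This guarantee is weak when $G$ is large. With permanent absences, the server can do more: it can minimize the remaining clients' objective to any accuracy, with no dissimilarity assumption. We ask for a similar guarantee under general absences.

In the spirit of [12], call a probability vector $\lambda$ *representative* if at least $M/3$ of its entries are at least $1/(2M)$. Let $\theta_\lambda$ minimize $\sum_i\lambda_iF_i$.

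**Theorem 4.2.** *Under Assumption 3.1, with $N=4^m$, a deterministic $T$-round algorithm outputs $\hat\theta$ such that, for some representative $\lambda$,*
$$
\|\hat\theta-\theta_\lambda\|\le\exp\Big(-\frac{T}{4^m\kappa}\Big)\|\theta_\lambda\| .
$$

## 5 Proofs of the main convergence guarantees

### 5.1 Key challenges

When $\epsilon B^2\gg1$, a step that helps the available clients can increase $F$, so a run must keep its committee fixed. The adversary can stall such a run. To stall several nested runs at once, however, it must silence disjoint groups of clients. Its budget therefore limits the depth of the stack.

### 5.2 Depth and termination

**Lemma 5.1.** *The stack has at most $k$ levels, and every committee has at least $(1-2\epsilon)M$ members.*

*Proof.* Consider the creation of level $j+1$. For $a\le j$, let $s_a=|\mathcal C_a\setminus\mathcal C_{a+1}|$, so that $s_a>wM$.

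The sets $\mathcal W_a\subseteq\mathcal C_a\setminus\mathcal C_{a+1}$ are disjoint, and all their members are absent in the current round. The selection rule gives $|\mathcal W_a|>s_a/2$ for $a<j$, and $|\mathcal W_j|=s_j$. Therefore
$$
(j+1)wM<\sum_{a\le j}s_a=M-|\mathcal C_{j+1}|\le2\epsilon M .
$$
In particular, $j+1<2\epsilon/w\le k$. ∎

**Lemma 5.2.** *The algorithm stops within $(nk)^k\le T$ rounds.*

*Proof.* Suppose that a level creates $u\ge1$ backups while working on one step. Its waiting set has size at most $\epsilon M$ at the first creation. It at least halves between creations and still exceeds $wM$ at the last. Hence $2^u<2\epsilon/w\le k$. Each step therefore uses at most $k$ selections of that level.

Let $a_j$ count the selections of level $j$ since its creation, with $a_j=0$ if the level does not exist. Each round increases one $a_j$ and sets all later entries to zero. Thus $(a_0,\dots,a_{k-1})$ strictly increases in lexicographic order. Until the algorithm stops, every entry lies in $\{0,\dots,nk-1\}$. ∎

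### 5.3 Selection bias and the final bounds

*Proof of Theorem 4.1.* If $n=0$, the claim follows from $\|\nabla F(0)\|^2\le2L\Delta$. Otherwise, let $\mathcal C$ be the committee that finishes, and put $w'=\min\{w,\epsilon\}$.

Each of its steps has the form $\theta^+=\theta-(\nabla F_{\mathcal C}(\theta)-e)/L$, where $e=|\mathcal C|^{-1}\sum_{i\in\mathcal W}\nabla F_i(\theta)$ and $|\mathcal W|\le w'M$. By Lemma 5.1, Cauchy–Schwarz and (1),
$$
\|e\|^2\le4w'\big(B^2\|\nabla F_{\mathcal C}(\theta)\|^2+G^2\big)\le\tfrac12\|\nabla F_{\mathcal C}(\theta)\|^2+4w'G^2 .
$$
Smoothness gives
$$
F_{\mathcal C}(\theta^+)\le F_{\mathcal C}(\theta)-\frac{\|\nabla F_{\mathcal C}(\theta)\|^2-\|e\|^2}{2L}.
$$
Summing over the $n$ steps shows that the average of $\|\nabla F_{\mathcal C}\|^2$ is at most $4L\Delta/n+8w'G^2$. By (3), the average of $\|\nabla F\|^2$ is at most $9kL\Delta/n+24\epsilon G^2$. Finally, $n\ge T^{1/k}/(2k)$. ∎

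*Proof of Theorem 4.2.* Split the clients into $2m$ blocks of nearly equal size. Form a committee from every union of $m$ blocks. There are at most $4^m$ committees, each of size at least $m\lfloor M/(2m)\rfloor\ge M/3$.

Each committee runs gradient descent with step size $1/L$, advancing whenever all its members answer. The absent clients meet at most $m$ blocks, so some committee advances in every round. Hence one committee takes at least $T/4^m$ steps. Output its iterate, and let $\lambda$ be uniform on it. ∎

## 6 Minimax lower bounds

**Theorem 6.1.** *There are universal constants $c,C>0$ with the following property. Let $T\ge1$, and suppose that $k_0=\lfloor c\epsilon B^2\rfloor\ge1$ and $M\ge CB^2\log(2T)$. Then there is a fixed schedule satisfying Assumption 3.1 such that the following holds for all $L,\Delta,N$, in a dimension polynomial in $T$, $B$ and $\log(MN)$.*

*For every randomized $T$-round algorithm, even one that knows the schedule, there are $L$-smooth objectives for which:*

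- *the two conditions of Assumption 3.2 hold with $G=0$ for **every** $S$ with $|S|\ge M/2$;*
- *with probability at least $1/2$,*
$$
\min_{|S|\ge M/2}\|\nabla F_S(\hat\theta)\|^2\ge\frac{cL\Delta}{B^4\,T^{1/k_0}} .
$$

Taking $S=[M]$ and combining with Theorem 4.1 proves the first part of Theorem 1.1.

**Theorem 6.2.** *Let $7\le m\le M/4$ and $T=2^{\lfloor m/7\rfloor-1}$. There is a fixed schedule satisfying Assumption 3.1 such that the following holds for every $N$, in sufficiently large dimension. For every deterministic $T$-round algorithm, there are strongly convex objectives with $\kappa\le800M^3$ such that*
$$
\|\hat\theta-\theta_\lambda\|\ge cM^{-2}\|\theta_\lambda\|>0\qquad\text{for every representative }\lambda .
$$

Complete proofs are in Appendices A and B.

### 6.1 Proof sketch and comparison of lower bounds

The dissimilarity lower bounds in [1, 7] use two instances that the server cannot distinguish. That argument is unavailable for Theorem 6.1, where every majority has the same stationary points. We must instead keep each majority's optimality gap small while making the server's search long.

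We arrange a long chain of coordinates along a depth-first tour of a $b$-ary tree of depth $k\asymp\epsilon B^2$. Each node is assigned a random group containing a $\Theta(1/B^2)$ fraction of the clients. This group holds a *shortcut* past the node's subtree. Its loss also rises by a *toll* when the subtree is entered.

Any fixed majority contains a substantial part of nearly every group. For that majority, the tolls offset nearly all the descent along the tour, and its optimality gap is only $O(bB^2)$. The schedule, however, always silences the groups on the path from the root to the current node. The server never sees a useful shortcut and must complete a tour of length about $b^k$.

For Theorem 6.2, the same multiscale pattern ensures that every large group is stalled by one of its members almost all the time. We then construct convex objectives that route each weighting $\lambda$ to chains owned by the clients it represents.

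**Remark 6.3 (Scope).** We determine the convergence exponent up to a universal factor and do not optimize that factor. In Theorem 6.1, the gap bound $\Delta$ applies to every majority, but not to individual clients. Theorem 6.2 is proved only for deterministic algorithms. The upper bounds use exact gradients and contact all clients.

## Appendix A. Proof of Theorem 6.1

The symbols $w,k,n$ are redefined in this appendix. Let $C_1\ge1$ be the universal constant in (7) below. Set
$$
h=\Big\lceil\frac{C_1M}{B^2}\Big\rceil,\qquad w=\frac hM,\qquad k=\min\{k_0,\lceil\log_2(2T)\rceil\},\qquad b=\lceil(2T)^{1/k}\rceil .
$$
Then $C_1/B^2\le w\le2C_1/B^2$ and $2\le b\le4T^{1/k_0}$. Taking $c\le1/(2C_1)$ ensures that $kh\le\epsilon M$.

### A.1 The schedule

Let $\mathcal V$ be the set of non-root nodes of the complete $b$-ary tree of depth $k$. We have $2T\le|\mathcal V|\le16T^2$. The assumption on $M$ gives $h\ge32\log|\mathcal V|$.

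Call $S$ a *majority* if $|S|\ge M/2$. Given groups $H_v\subseteq[M]$ of size $h$, define
$$
\ell_v(S)=\frac{|S\cap H_v|}{w|S|}.
$$
For a majority, $\ell_v(S)\in[0,2]$.

**Lemma A.1.** *The groups $(H_v)_{v\in\mathcal V}$ can be chosen so that, for every majority $S$, at most $32/w$ nodes have $\ell_v(S)<1/2$.*

*Proof.* Choose the groups independently and uniformly. For fixed $S$, the Chernoff bound for sampling without replacement gives $\mathbb P(\ell_v(S)<1/2)\le e^{-h/16}$. The probability that this occurs at $u=\lceil32/w\rceil$ or more nodes is at most
$$
\big(|\mathcal V|e^{-h/16}\big)^u\le e^{-hu/32}\le e^{-M}.
$$
Take a union bound over at most $2^M$ sets $S$. ∎

Fix such groups. A depth-first tour enters and leaves each $v\in\mathcal V$ once. Number these $n=2|\mathcal V|$ events in order, and let $\operatorname{in}(v)<\operatorname{out}(v)$ be the two indices of $v$.

In round $t$, silence every group $H_v$ with
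$$
\operatorname{in}(v)\le t<\operatorname{out}(v). \tag{4}
$$
These nodes lie on one path from the root, so at most $kh\le\epsilon M$ clients are absent.

### A.2 The local objectives

**Scalar functions.** Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$, equals $1$ on $[1,\infty)$, and satisfies $\chi'\le2$. For $a\ge1$, define
$$
\psi(z)=\int_0^{-z}\chi(u)\,du,\qquad \rho_a(z)=\int_{-\infty}^z\big(\chi(u)-\chi(u-a)\big)\,du,\qquad q(z)=\rho_3(z+2).
$$
These functions have the following properties.

- $\psi$ is nonnegative and nonincreasing. It vanishes on $[-1/4,\infty)$ and has slope $-1$ on $(-\infty,-1]$.
- $\rho_a$ is nondecreasing, has slope $1$ on $[1,a]$, and satisfies $0\le\rho_a(z)\le\min\{z_+,a\}\chi(z)$.
- $q$ is nondecreasing with values in $[0,3]$. Its slope is $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

Let $K=600b+2$, and define
$$
\omega(x)=-40\sin^2(\pi x)\,\mathbf 1\{2\le x\le K\},\qquad \varphi(x)=\int_{-\infty}^x(\omega'(u)-15)_+\,du .
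$$
Both have bounded Lipschitz derivatives, and $0\le\varphi'<120$. Over each interval between consecutive integers in $[2,K]$, the function $\varphi$ increases by at least $40-15/2>32$.

**Coordinates.** A point $\xi\in\mathbb R^{4n}$ has *main coordinates* $z_1,\dots,z_n$ and *relays* $r_{j,a}$, for $j\in[n]$ and $a\in\{0,1,2\}$. Write $x_v=z_{\operatorname{in}(v)}$ and $y_v=z_{\operatorname{out}(v)}$.

Put $K_j=K$ at entering indices and $K_j=1$ at leaving indices. Define the completion signals
$$
o_j=\chi(z_j-K_j),\qquad p_j=o_j\prod_{a=0}^2\chi(r_{j,a}),\qquad p_0=1 .
$$
Define the *locks*
$$
g_{\operatorname{out}(v)}=1-\chi(x_v-1),\qquad g_{\operatorname{in}(v)}=1-\chi\Big(\frac{x_u-2}{K-2}\Big),
$$
where $u$ is the parent of $v$. If $u$ is the root, set $g_{\operatorname{in}(v)}=0$.

**Objectives.** All clients share the function
$$
\begin{aligned}
P_0(\xi)={}&\sum_{e=1}^{4n}\psi(\xi_e)+\sum_{v\in\mathcal V}\chi(y_v-1)\,\omega(x_v)\\
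&+\sum_{j=1}^n\Big[-p_{j-1}q(z_j)-13\rho_{K_j+1}(z_j)+300\,g_j\chi(z_j)-o_j\sum_{a=0}^2\rho_2(r_{j,a})\Big].
\end{aligned}
$$
The *private terms* are
$$
P_v=\varphi(x_v)-\big[\chi(x_v-1)-\chi(x_v-K)\big]q(y_v),\qquad Q_{j,a}=-o_j\,q(r_{j,a}).
$$
Client $i$ holds
$$
f_i=P_0+\frac1w\sum_{v:\,i\in H_v}P_v+5\sum_{j=1}^n\ \sum_{a\not\equiv i\ (\mathrm{mod}\ 3)}Q_{j,a}.
$$

The two parts of $P_v$ are the toll and the shortcut. The locks offset the descent at a node until its parent's toll has been paid. The term containing $\omega$ prevents the toll from cancelling the common slope after the shortcut has been taken. The relays stop a client from advancing on its own.

For a majority $S$, the average objective is
$$
f_S=P_0+\sum_v\ell_vP_v+\sum_{j,a}c_aQ_{j,a},\qquad \ell_v=\ell_v(S)\in[0,2],\quad c_a\in[1,5].
$$
The bound $c_a\ge1$ holds because each residue class has at most $0.4M$ members when $M\ge10$.

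**Regularity.** Before weighting, every summand involves a bounded number of coordinates and has a bounded Lipschitz gradient. Each coordinate occurs in a bounded number of summands, except that $x_u$ also occurs in the locks of its $b$ children. The derivatives of those lock terms that involve $x_u$ are $O(1/b)$.

Bounding the absolute row sums of the almost-everywhere Hessian shows that $f_i$ is $C/w$-smooth. Likewise, $\|\nabla f_i\|\le\Gamma:=C\sqrt n/w$, and we may take $\Gamma\ge1$.

### A.3 Three properties of the construction

Fix a majority $S$ and a point $\xi$. Call a coordinate $\xi_e$ *moving* if one of the following holds:

- $\xi_e\le K+1$ and $\partial_ef_S\le-1/10$;
- $\xi_e\ge0$ and $\partial_ef_S\ge1/10$.

**Lemma A.2 (Gradients).**

*(a) If a private term has nonzero gradient, then one of its two coordinates is moving.*

*(b) If $z_n\le2$, then some coordinate is moving.*

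*Proof.* Every summand of $f_S$ is nonincreasing in every coordinate, with only these exceptions:

- the term $300g_j\chi(z_j)$, in $z_j\in(0,1)$;
- the terms containing $\omega(x_v)$ or $\varphi(x_v)$, in $x_v\in(2,K)$;
- the shortcut in $\ell_vP_v$, in $x_v\in(K,K+1)$, where its derivative is at most $2\cdot2\cdot3=12$.

Consequently, each of the following is moving:

1. any coordinate that is at most $-1$, because of $\psi$;
2. a main coordinate $z_j\in[1,2]\cup[K_j,K_j+1]$, because of the slope $-13$;
3. a relay $r_{j,a}\le2$ with $o_j=1$, because $c_aq'+\rho_2'\ge1$ on $[-1,2]$;
4. a main coordinate $z_j\le1$ with $p_{j-1}=1$ and $g_j=0$, because $q'=1$ on $[-1,1]$.

We need one more fact:

5. If $x_v\in[2,K]$, and either $y_v\le2$ or $\varphi'(x_v)>0$, then $x_v$ or $y_v$ is moving.

To prove it, note that for $x_v\in[2,K]$ the lock of $y_v$ vanishes and
$$
\partial_{x_v}f_S=-13-\tau+\chi(y_v-1)\omega'(x_v)+\ell_v\varphi'(x_v). \tag{5}
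$$
Here $\tau$ comes from the children's locks, and $0\le\tau\le600b/(K-2)=1$.

- If $y_v\le-1$ or $y_v\in[1,2]$, use fact 1 or 2.
- If $y_v\in[-1,1]$ and $\ell_v\ge1/10$, then $\partial_{y_v}f_S\le-\ell_v\le-1/10$.
- If $y_v\in[-1,1]$ and $\ell_v<1/10$, then (5) is at most $-13+12=-1$.
- If $y_v>2$ and $\varphi'(x_v)>0$, then $\omega'(x_v)>15$, so (5) is at least $1$.

*Part (a).* If $\nabla P_v\ne0$, then $x_v\in(1,K+1)$. Fact 2 applies unless $x_v\in(2,K)$. In that case $\nabla P_v=(\varphi'(x_v),-q'(y_v))$, so fact 5 applies.

If $\nabla Q_{j,a}\ne0$, then either $z_j\in[K_j,K_j+1]$, or $o_j=1$ and $r_{j,a}<2$. Use fact 2 or 3.

*Part (b).* Suppose that no coordinate is moving. By fact 3, $z_j>K_j+1$ implies $p_j=1$. Call $v$ *ready* if $p_{\operatorname{in}(v)-1}=1$ and $g_{\operatorname{in}(v)}=0$. We show, by induction from the leaves, that every ready node has $y_v>2$.

By facts 2 and 4, a ready node has $x_v\in(2,K)$ or $x_v>K+1$. In the first case, fact 5 gives $y_v>2$.

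In the second case, $p_{\operatorname{in}(v)}=1$, and the entering locks of all children vanish. The first child is ready. By induction its leaving coordinate exceeds $2$, which makes the next child ready, and so on. Hence $p_{\operatorname{out}(v)-1}=1$. This also holds for a leaf, where $\operatorname{out}(v)-1=\operatorname{in}(v)$. Since $g_{\operatorname{out}(v)}=0$, facts 2 and 4 give $y_v>2$.

The first child of the root is ready. Applying the claim to the root's children in order gives $z_n>2$. ∎

**Lemma A.3 (Optimality gap).** *For every majority $S$, we have $f_S(0)-\inf f_S\le Cb/w$.*

*Proof.* We have $f_S(0)=-q(0)\le0$. To bound $f_S$ from below, discard the nonnegative terms $\psi$ and use $-p_0q(z_1)\ge-3$.

Assign to $z_j$ every term containing the factor $o_j$, including $-p_jq(z_{j+1})$ when $j<n$. Together these terms are at least $-(3+6+45)o_j\ge-54\chi(z_j)$.

Consider $y_v$. Its assigned terms, its ramp $-13\rho_2(y_v)$ and the term $\chi(y_v-1)\omega(x_v)$ sum to at least $-120\chi(y_v)$. Adding its lock term gives at least
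$$
-120\,(1-g_{\operatorname{out}(v)})\ge-120\chi(x_v).
$$

For $x_v$, put $\bar x_v=\min\{(x_v-2)_+,K-2\}$. Then
$$
\rho_{K+1}(x_v)\le\bar x_v+3\chi(x_v),\qquad \varphi(x_v)\ge32\big(\bar x_v-\chi(x_v)\big).
$$
The weighted shortcut is at least $-6\chi(x_v)$. So the terms assigned to $x_v$, its ramp and $\ell_vP_v$ sum to at least
$$
(32\ell_v-13)\bar x_v-(54+39+6+64)\chi(x_v).
$$

Adding the lock term of $x_v$ and the contribution of $y_v$, node $v$ contributes at least
$$
(32\ell_v-13)\bar x_v-300\,(1-g_{\operatorname{in}(v)}).
$$
If the parent $u$ is not the root, then $1-g_{\operatorname{in}(v)}\le2\bar x_u/(600b)$. The last term, summed over the $b$ children of $u$, is therefore at least $-\bar x_u$. Summing over all nodes and using Lemma A.1 gives
$$
f_S\ge-3-300b+\sum_v(32\ell_v-14)\bar x_v\ge-3-300b-14K\cdot\frac{32}{w}. \qquad ∎
$$

For $t\le T$ and $i\in\mathcal S_t$, call the following coordinates *visible*:

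- the main coordinates $z_1,\dots,z_t$;
- all relays $r_{j,a}$ with $j<t$;
- the two relays $r_{t,a}$ with $a\not\equiv i\pmod3$.

Let $\Pi_{t,i}$ set all other coordinates to zero. Every coordinate visible in an earlier round is visible to every available client in round $t$.

**Lemma A.4 (Hidden coordinates).** *If $i\in\mathcal S_t$ and all invisible coordinates lie in $(-1/4,1/4)$, then $f_i(\xi)=f_i(\Pi_{t,i}\xi)$.*

*Proof.* On this set, $o_j=0$ for $j>t$. Also $p_j=0$ for $j\ge t$, since each such product contains an invisible relay. The functions $\psi,\chi,\rho_a$ vanish at invisible coordinates. Hence every term of $P_0$ that involves an invisible coordinate is zero.

The terms $Q_{j,a}$ vanish for $j>t$, and client $i$ does not hold the term $Q_{t,a}$ whose relay is invisible. Finally, $P_v=0$ if $x_v$ is invisible. If $x_v$ is visible and $y_v$ is not, then $i\notin H_v$ by (4). ∎

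### A.4 Rotation and scaling

Let $U\in\mathbb R^{d\times4n}$ have orthonormal columns $u_e$, and put $R=200\Gamma(K+1)$. Following [13], define
$$
s(\theta)=\sqrt{1+\|\theta\|^2/R^2},\qquad \varrho(\theta)=\frac\theta{s(\theta)},\qquad \hat f_i(\theta)=f_i\big(U^\top\varrho(\theta)\big)+\frac\Gamma R\|\theta\|^2 .
$$
We have $\|\varrho\|\le R$. The Jacobian $(I-\varrho\varrho^\top/R^2)/s$ has norm at most $1$ and is $C/R$-Lipschitz. Thus $\hat f_i$ is $L_0$-smooth with $L_0=C/w$. By Lemma A.3, every majority has gap at most $\Delta_0=Cb/w$.

**Dissimilarity.** Write $\xi=U^\top\varrho(\theta)$. If $\|\theta\|\ge R$, then $\|\nabla\hat f_S\|\ge\Gamma$ and $\|\nabla\hat f_i-\nabla\hat f_S\|\le2\Gamma$.

If $\|\theta\|<R$, then $s\le\sqrt2$ and
$$
\langle u_e,\nabla\hat f_S\rangle=\frac{\partial_ef_S(\xi)}s+\gamma\xi_e,\qquad \gamma=\frac{2\Gamma s}R-\frac{\langle\xi,\nabla f_S(\xi)\rangle}{sR^2}\in\Big[0,\frac{4\Gamma}R\Big]. \tag{6}
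$$
Since $\gamma(K+1)\le1/50$, every moving coordinate gives a component of magnitude at least $1/20$.

Let $\nu$ be the number of private terms with nonzero gradient at $\xi$. Each coordinate belongs to at most four private terms, so Lemma A.2(a) gives $\|\nabla\hat f_S\|^2\ge\nu/1600$. Private terms have bounded gradients, and their coefficients have mean square $O(1/w)$ over the clients. Therefore
$$
\frac1M\sum_i\|\nabla\hat f_i-\nabla\hat f_S\|^2\le\frac{C\nu}w .
$$

In both cases, for a universal constant $C_1$,
$$
\frac1M\sum_i\|\nabla\hat f_i\|^2\le\frac{C_1}w\|\nabla\hat f_S\|^2\le B^2\|\nabla\hat f_S\|^2. \tag{7}
$$
The same two cases and Lemma A.2(b) also give
$$
z_n\le2\quad\Longrightarrow\quad\|\nabla\hat f_S(\theta)\|\ge1/20\ \text{ for every majority }S. \tag{8}
$$

**The algorithm does not find the last coordinate.** Draw $U$ uniformly. Consider an ideal execution in which client $i$ uses, in round $t$, the oracle of
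$$
f_i\big(\Pi_{t,i}U^\top\varrho(\theta)\big)+\Gamma\|\theta\|^2/R .
$$
Each of its queries depends only on the algorithm's coins and the visible columns of $U$. Given these, an invisible column $u_e$ is uniform on the unit sphere of a subspace of dimension at least $d-4n$. Hence
$$
\mathbb P\big(|\langle u_e,\varrho(\theta)\rangle|\ge1/4\big)\le2\exp\Big(-\frac{d-4n}{32R^2}\Big).
$$
Since $n>T$, the same bound applies to the output and the column of $z_n$.

Take $d\ge4n+32R^2\log\big(16n(TMN+1)\big)$. By a union bound, none of these events occurs with probability at least $1/2$. The identity in Lemma A.4 holds on an open set, so it applies to gradients as well as values. The real and ideal executions then coincide, and (8) applies to the output. By averaging, some fixed $U$ has the same probability guarantee over the algorithm's coins.

**Scaling.** Set
$$
F_i(\theta)=\frac{L\alpha^2}{L_0}\,\hat f_i(\theta/\alpha),\qquad \alpha^2=\frac{L_0\Delta}{L\Delta_0}.
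$$
These objectives are $L$-smooth, every majority has gap at most $\Delta$, and (7) is preserved. Squared gradients are multiplied by
$$
\frac{L\Delta}{L_0\Delta_0}\ge\frac{cL\Delta w^2}b\ge\frac{c'L\Delta}{B^4T^{1/k_0}} .
$$
Together with (8), this proves Theorem 6.1. ∎

## Appendix B. Proof of Theorem 6.2

Call $S\subseteq[M]$ *large* if $|S|\ge M/3$.

### B.1 The schedule

**Lemma B.1.** *There is a schedule satisfying Assumption 3.1 with the following property. For every large $S$, the $T$ rounds split into at most $M$ intervals, each of which is a single round or has a member of $S$ absent throughout.*

*Proof.* Identify the rounds with the leaves of a complete binary tree with $\lfloor m/7\rfloor$ levels. Label each node with seven independent uniform clients. In each round, silence the labels on the path from the root to its leaf.

Call a node *free* if its label misses $S$. This has probability at most $(2/3)^7<1/16$. There are at most $4^M$ subtrees with $M$ nodes that contain the root. So the probability that some large $S$ has such a subtree of free nodes is at most $2^M4^M16^{-M}<1$. Fix labels for which this does not occur.

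Given $S$, descend from the root, stopping at each leaf or non-free node. The resulting binary tree has fewer than $M$ internal nodes, and hence at most $M$ terminal nodes. The terminal nodes define the required intervals. ∎

For each large $S$, create a chain $y_{S,0},\dots,y_{S,2M}$. Link $j$ joins $y_{S,j-1}$ to $y_{S,j}$ and is held by one member of $S$. Choose the holders according to the $a$-th interval as follows.

- If a member of $S$ is absent throughout the interval, give it link $2a-1$.
- Otherwise the interval is a single round. Give links $2a-1$ and $2a$ to members $i>i'$, respectively.

Assign all remaining links arbitrarily within $S$.

### B.2 The local objectives

Add coordinates $x\in\mathbb R^M$. Let $\vartheta(u)=\frac\pi2\chi(8u-2)$, which equals $0$ for $u\le1/4$ and $\pi/2$ for $u\ge3/8$. Define
$$
\Phi_S(x)=\prod_{i\in S}\sin\vartheta(x_i)\prod_{i\notin S}\cos\vartheta(x_i).
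$$
Over all subsets $S$, this is a tensor product of unit vectors and has norm $1$.

Differentiating distinct factors with respect to their angles gives orthonormal tensors. So the first and second derivatives in an angular direction $a$ have norms at most $\|a\|$ and $\sqrt3\|a\|^2$. By the chain rule, the first two derivatives of $\Phi$ are bounded by universal constants.

Keep only the entries of $\Phi$ indexed by large sets, and write $y_0=(y_{S,0})_S$. For a small universal constant $\eta>0$, set
$$
f_i(x,y)=-Mx_i-\eta\Big\langle\Phi(x),\frac{y_0}{\sqrt{1+\|y_0\|^2}}\Big\rangle+48M^3\sum_{(S,j)\text{ held by }i}(y_{S,j}-y_{S,j-1})^2 .
$$
Let $F_i(\theta)=\frac12\|\theta\|^2+f_i(U^\top\theta)$, where $U$ has orthonormal columns.

For small $\eta$, the middle term of $f_i$ has Hessian norm at most $1/2$. The link term is convex, with Hessian norm at most $384M^3$. Thus $F_i$ is $1/2$-strongly convex, and $\kappa\le800M^3$.

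**Lemma B.2.** *For every representative $\lambda$, the minimizer $\theta_\lambda=U(x,y)$ satisfies*
$$
\|\theta_\lambda\|\le M+1,\qquad \|(y_{S,2M})_S\|\ge\frac\eta{12M}.
$$

*Proof.* Stationarity in $x$ gives $\|x-M\lambda\|\le C\eta\le1/8$. Hence at least $M/3$ coordinates of $x$ are at least $3/8$. Every $S$ with $\Phi_S(x)\ne0$ contains all of them and is large, so $\|\Phi(x)\|=1$. Each member $i$ of such a set has $x_i>1/4$, and thus $\lambda_i>1/(8M)$.

Stationarity in the chain of $S$ reads
$$
(I+\mathcal L_S)y_S=\zeta_Se_0 .
$$
Here $\mathcal L_S$ is the path Laplacian in which a link held by $i$ has weight $96M^3\lambda_i$. The vector $\zeta$ equals $\eta J\Phi(x)$, where $J$ is the Jacobian of $y_0\mapsto y_0/\sqrt{1+\|y_0\|^2}$.

It follows that $\|y\|\le\|\zeta\|\le\eta$, which gives the first claim. It also gives $\|J-I\|\le2\eta^2\le1/2$. So the restriction of $\zeta$ to the support of $\Phi(x)$ has norm at least $\eta/2$.

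Fix $S$ in that support. All its link weights are at least $12M^2$. The vector $v=(I+\mathcal L_S)^{-1}e_0$ is nonnegative by the maximum principle, and its entries sum to $1$. Summing its equations over the indices $j,\dots,2M$ gives
$$
0\le v_{j-1}-v_j\le\frac1{12M^2}.
$$
Therefore
$$
v_{2M}\ge\frac1{2M+1}-\frac1{6M}\ge\frac1{6M}.
$$
Since $y_{S,2M}=\zeta_Sv_{2M}$, the second claim follows. ∎

### B.3 The resisting oracle

Simulate the available clients of each round one after another, in increasing order of index. Initially *expose* the coordinates $x$ and $y_0$ by fixing their columns of $U$.

Answer each query as if its unexposed coordinates were zero. When an unexposed coordinate first has a nonzero partial derivative, expose it. Choose its column orthogonal to all earlier columns and all queries so far, including the current one. At the end, choose the remaining columns in the same way, and also orthogonal to $\hat\theta$. This is possible in sufficiently large dimension, and every answer is consistent with the final $U$.

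The exposed coordinates of each chain form a prefix. Coordinate $y_{S,j}$ can be exposed only by the holder of link $j$, after $y_{S,j-1}$ has been exposed.

We claim that $y_{S,2a}$ is unexposed at the end of the $a$-th interval of $S$. By induction, $y_{S,2a-1}$ is unexposed at the start of that interval. If the holder of link $2a-1$ is absent throughout, it stays unexposed. Otherwise the interval is a single round, in which the holder of link $2a$ is simulated before the holder of link $2a-1$. This proves the claim.

Thus every coordinate $y_{S,2M}$ of $\hat\theta$ is zero. By Lemma B.2, for every representative $\lambda$,
$$
\|\hat\theta-\theta_\lambda\|\ge\frac\eta{12M}\ge\frac c{M^2}\|\theta_\lambda\|>0 . \qquad ∎
$$
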